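\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,thm-restate,xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\FCC}{\textup{\textsc{FCC}}\xspace}
\newcommand{\MSS}{\textup{\textsc{MSS}}\xspace}
\newcommand{\tc}{\tilde{c}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ports}{ports}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\begin{document}

\title{Fair Correlation Clustering and Treewidth:\\ The Optimal Exponent for Every Fairlet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fair Correlation Clustering and Treewidth}
\institute{}
\maketitle

\begin{abstract}
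\textsc{Fair Correlation Clustering} asks for a cheapest way to edit a colored graph into disjoint cliques that all have the color proportions of the input. For every fixed fairlet with $\kappa$ colors, Blaha, Ganian, Gillig, H{\o}jlev and Wietheger solved it in time $n^{\bigoh(\tw^{\kappa+1})}$ on graphs of treewidth $\tw$. We lower the exponent to $\bigoh(\tw^{h})$, where $h$ is the largest number of colors that jointly cover less than half of the vertices, and show that this is optimal for every fairlet under the Exponential Time Hypothesis. We also prove W[1]-hardness w.r.t.\ treewidth for each fixed fairlet of size at least~$3$. Our approach further gives an elementary dependence on treedepth and, for fixed fairlets, a single-exponential dependence on the vertex cover number.
\end{abstract}

\section{Introduction}

Many clustering tasks come with no more information than which pairs of objects are similar. \textsc{Correlation Clustering}~\cite{BBC}, also known as \textsc{Cluster Editing}, records these pairs as the edges of a graph. It asks for a partition of the vertices of minimum \emph{cost}, where one pays for each edge between two clusters and for each non-edge within a cluster.

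If the vertices carry a protected attribute, modeled as a color, one may also want every cluster to reflect the population as a whole. Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{CKLV} expressed this through \emph{fairlets}. The fairlet of an instance is its vector of color counts reduced to lowest terms, $F=(c_1,\dots,c_\kappa)$, and its \emph{size} is $\tc=c_1+\dots+c_\kappa$. A clustering is \emph{fair} if the color counts of each cluster form a multiple of $F$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textsc{Fair Correlation Clustering} (\FCC)\\
\textbf{Input:} A graph $G$ on $n$ vertices, a coloring $\chi$ of $V(G)$ that uses the colors $1,\dots,\kappa$, and an integer $B$.\\
\textbf{Question:} Does $G$ have a fair clustering whose cost does not exceed $B$?}}
\end{center}

The problem was first approached through approximation~\cite{AGSS,AEKM}. Casel, Friedrich, Schirneck and Wietheger~\cite{CFSW} showed that it is NP-hard on two-colored trees of diameter~$4$, but polynomial on forests once the fairlet is fixed. On disjoint unions of cliques it is NP-hard even for small fixed fairlets~\cite{CCDNN,CCDN}.

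The work closest to ours is that of Blaha, Ganian, Gillig, H{\o}jlev and Wietheger~\cite{BGGHW}, who studied \FCC under structural parameters. For treewidth they proved two incomparable results. The first is an algorithm running in time $n^{\bigoh(\max(24\tw,\tc)^{\kappa+1})}$, and the second is fixed-parameter tractability for $\tc\le2$. They also gave fixed-parameter algorithms for the vertex cover number and for treedepth plus $\tc$, and asked whether there is one for treewidth plus $\tc$. Here we determine, separately for each fairlet, how the exponent of $n$ has to grow with the treewidth.

\smallskip
\noindent\textbf{Contributions.}
The answer is governed by the \emph{minority number} of the fairlet,
\[
 h=h(F)=\max\Big\{|S| \;:\; S\subseteq\{1,\dots,\kappa\},\ \sum_{i\in S}c_i<\tc/2\Big\}.
\]
Write $\tau=\prod_i(c_i+1)$, and let $\delta\le\tw$ be the degeneracy of $G$.

\begin{restatable}{theorem}{thmtw}\label{thm:tw}
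\FCC can be solved in time $(\tw+\tc)^{\bigoh(\kappa\tw)}\cdot n^{\bigoh(\tau(4\delta)^h)}$. In particular, for every fixed fairlet it can be solved in time $\tw^{\bigoh(\tw)}\cdot n^{\bigoh(\tw^h)}$.
\end{restatable}

We have $h=0$ exactly when $\tc\le2$, so Theorem~\ref{thm:tw} implies both treewidth theorems of~\cite{BGGHW}. As $h\le\kappa-1$, it saves a factor of order at least $\tw^2$ in the exponent of their general algorithm, for every fixed fairlet. For two colors in any fixed unequal ratio the exponent drops from $\bigoh(\tw^3)$ to $\bigoh(\tw)$, and for four equally frequent colors from $\bigoh(\tw^5)$ to $\bigoh(\tw)$. Moreover, the graph enters the exponent only through its degeneracy. On planar graphs or graphs of bounded degree, for instance, \FCC is thus fixed-parameter tractable w.r.t.\ treewidth for \emph{every} fixed fairlet.

The reason is structural. In a suitable optimal clustering, each cluster larger than a fairlet has one dominant connected component, and its other components together cannot supply even half of a fairlet. Only these other components have to be counted by the dynamic program. Our second result shows that this counting cannot be avoided.

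\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Fix any fairlet $F$ of size at least $3$. Then \FCC with fairlet $F$ is \textup{W[1]}-hard w.r.t.\ pathwidth. Moreover, under the Exponential Time Hypothesis (ETH) there is $\varepsilon=\varepsilon(F)>0$ such that, for every sufficiently large $w$, it cannot be solved in time $\bigoh(n^{\varepsilon w^h})$ on graphs of pathwidth at most $w$.
\end{restatable}

Under ETH the optimal exponent is therefore $\Theta(\tw^h)$ for every fairlet, with constants depending on the fairlet. Unless $\mathrm{FPT}=\mathrm{W[1]}$, the question of~\cite{BGGHW} has a negative answer, and $(1)$ and $(1,1)$ are the only fairlets for which treewidth yields fixed-parameter tractability. The known hardness results on disjoint cliques do not give this, since there treedepth and treewidth differ by one and the treedepth algorithm of~\cite{BGGHW} applies.

We next improve that treedepth algorithm. Its analysis exponentiates once per level of the decomposition, so the resulting bound is a tower whose height grows with the treedepth $\td$. We obtain an elementary bound by running the dynamic program of Theorem~\ref{thm:tw} inside a local search.

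\begin{restatable}{theorem}{thmtd}\label{thm:td}
\FCC can be solved in time $2^{(\td+\tc)^{\bigoh(\kappa)}}\cdot n^{\bigoh(1)}$, and for every fixed fairlet in time $2^{\bigoh(\td^{2h+1}\log\td)}\cdot n^{\bigoh(1)}$. Under ETH, no fixed fairlet of size at least $3$ admits running time $2^{o(\td^{h+1})}\cdot n^{\bigoh(1)}$.
\end{restatable}

Finally, for the vertex cover number $k$, the algorithm of~\cite{BGGHW} takes time $2^{\bigoh(k\log k)}\cdot n^{\bigoh(1)}$. We improve on this whenever $\tc=o(\log k)$, and show that such a restriction is necessary.

\begin{restatable}{theorem}{thmvc}\label{thm:vc}
\FCC can be solved in time $2^{\bigoh(\tc k)}\cdot n^{\bigoh(1)}$, where $k$ is the vertex cover number of $G$. Under ETH,
\begin{enumerate}
\item[(a)] there is $\varepsilon>0$ such that, for every sufficiently large $\tc$, the fairlet $(1,1,\tc-2)$ does not admit running time $2^{\varepsilon\tc k}\cdot n^{\bigoh(1)}$, and
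\item[(b)] running time $2^{o(k\log k)}\cdot n^{\bigoh(1)}$ is impossible even if $\kappa=3$ and $\tc=\bigoh(\log k)$.
\end{enumerate}
\end{restatable}

All of our algorithms are deterministic and construct an optimal clustering.

\section{Preliminaries}

We let $\N=\{0,1,\dots\}$ and $[m]=\{1,\dots,m\}$. Vectors are compared coordinatewise, and $|y|$ is the sum of the entries of a non-negative vector $y$. Let $G=(V,E)$. For $X\subseteq V$, we write $e(X)$ for the number of edges inside $X$ and $\partial(X)$ for the number of edges leaving $X$. The number of edges between disjoint sets $X$ and $X'$ is $e(X,X')$.

The vector $\type(X)\in\N^\kappa$ counts the vertices of each color in $X$. The set $X$ is \emph{fair} if $\type(X)=dF$ for some $d\in\N$, and it is an \emph{$F$-set} if $d=1$. Every fair set can be partitioned into $F$-sets. Counting pairs gives, for each clustering $\mathcal P$,
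\begin{equation}\label{eq:cost}
\cost(\mathcal P)=|E|+\sum_{Z\in\mathcal P}\Big(\tbinom{|Z|}{2}-2e(Z)\Big)
=-|E|+\sum_{Z\in\mathcal P}\Big(\tbinom{|Z|}{2}+\partial(Z)\Big).
\end{equation}
A \emph{solution} is a fair clustering of minimum cost, and $\opt$ denotes this cost. A solution is \emph{finest} if no solution has more clusters. If $E=\emptyset$, any partition into $F$-sets is a solution, so we assume $E\neq\emptyset$.

\smallskip
\noindent\textbf{Parameterized Complexity.}
We refer to~\cite{book} for FPT, XP and W[1]. By sparsification~\cite{IPZ} and the usual splitting of variables~\cite{Tovey}, ETH yields a constant $\varepsilon_0>0$ such that \textsc{3-SAT} cannot be solved in time $\bigoh(2^{\varepsilon_0N})$, where $N$ is the number of variables plus the number of clauses. This holds even if each clause has between one and three literals, on distinct variables, and each variable occurs in at most three clauses. All formulas below are of this form.

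\smallskip
\noindent\textbf{Graph Parameters.}
The \emph{degeneracy} $\delta$ is the largest minimum degree of a subgraph of $G$. It is computable in polynomial time and satisfies $1\le\delta\le\tw$ and $e(X)\le\delta|X|$ for all $X\subseteq V$.

We use \emph{nice} tree decompositions as in~\cite{book}. The tree is rooted, and the bags $B_t$ of the root and the leaves are empty. Every non-leaf node introduces one vertex, forgets one vertex, or joins two children with the same bag. We let $V_t$ be the union of the bags in the subtree of $t$, and call $V_t\setminus B_t$ the \emph{past} of $t$. A nice decomposition of width at most $2\tw+1$ with polynomially many nodes can be found in time $2^{\bigoh(\tw)}n^{\bigoh(1)}$~\cite{Korhonen}. Requiring the tree to be a path defines \emph{pathwidth}, which is at least $\tw$.

The \emph{closure} of a rooted forest joins each vertex to all of its ancestors. The \emph{treedepth} $\td>\tw$ is the least height, counted in vertices, of a rooted forest whose closure contains $G$. Such a forest can be found in time $2^{\bigoh(\td^2)}n^{\bigoh(1)}$~\cite{RRSS}. The \emph{vertex cover number} $k$ is the least size of a set meeting all edges, and such a set can be found in time $2^kn^{\bigoh(1)}$~\cite{book}.

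\section{The Shape of Large Fair Clusters}

For $y\in\N^\kappa$, let $y\wedge F$ be the coordinatewise minimum of $y$ and $F$. Call $y$ \emph{light} if $|y\wedge F|<\tc/2$. In other words, a set of light type contributes less than half of the vertices of any $F$-set. The following lemma underlies all of our algorithms. For $\tc\le2$ only the zero vector is light, so the lemma contains the connectivity statement of~\cite[Lemma~2]{BGGHW}. It also sharpens the size bound of~\cite[Lemma~1]{BGGHW}.

\begin{lemma}\label{lem:shape}
Let $Z$ be a cluster of a finest solution with $|Z|\ge2\tc$, and let $A$ be the vertex set of a largest component of $G[Z]$. Then
\begin{enumerate}
\item[(i)] $4e(Z)>|Z|(|Z|-\tc)$, and hence $|Z|<8\delta$;
\item[(ii)] $|A|>|Z|/2$;
\item[(iii)] $\type(Z\setminus A)$ is light.
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting an $F$-set $W\subseteq Z$ off $Z$ gives a fair clustering with more clusters, so it strictly increases the cost. By~\eqref{eq:cost}, this means
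\begin{equation}\label{eq:split}
2e(W,Z\setminus W)>\tc\,(|Z|-\tc).
\end{equation}
Partition $Z$ into $F$-sets $W_1,\dots,W_d$, where $d\ge2$. Summing~\eqref{eq:split} gives
\begin{equation}\label{eq:sum}
2\sum_{j=1}^d e(W_j,Z\setminus W_j)>|Z|(|Z|-\tc)=\big(1-\tfrac1d\big)|Z|^2 .
\end{equation}
The left side is at most $4e(Z)\le4\delta|Z|$. Thus $|Z|\le2(|Z|-\tc)<8\delta$, and (i) holds.

Let $C$ range over the vertex sets of the components of $G[Z]$. The Cauchy--Schwarz inequality gives $\sum_j|C\cap W_j|^2\ge|C|^2/d$, and so
\begin{align*}
\sum_j e(W_j,Z\setminus W_j)&\le\sum_C\sum_j|C\cap W_j|\,\big(|C|-|C\cap W_j|\big)\\
&\le\big(1-\tfrac1d\big)\sum_C|C|^2\le\big(1-\tfrac1d\big)|A||Z|.
\end{align*}
Together with~\eqref{eq:sum}, this proves (ii).

For (iii), let $R=Z\setminus A$. Choose an $F$-set $W\subseteq Z$ that takes as many vertices of each color from $R$ as possible. Then $r=|W\cap R|$ equals $|\type(R)\wedge F|$. Put $a=|W\cap A|$, $a'=|A\setminus W|$ and $r'=|R\setminus W|$. No edge joins $A$ to $R$, so~\eqref{eq:split} gives $2(aa'+rr')>(a+r)(a'+r')$. This rearranges to
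\[
(a-r)(a'-r')>0 .
\]
The two factors sum to $|A|-|R|>0$, so both are positive. As $a+r=\tc$, we get $r<\tc/2$.
\qed
\end{proof}

For the rest of the paper, let $\gamma=\max(8\delta,\tc)$,
\[
Y=\big\{y\in\N^\kappa\setminus\{0\} \;:\; y\le F,\text{ or $y$ is light and }|y|\le4\delta\big\},\qquad D=|Y|.
\]
The set $Y\cup\{0\}$ is closed under decreasing coordinates, so it can be listed in time $(nD)^{\bigoh(1)}$. By Lemma~\ref{lem:shape}, every cluster of a finest solution has at most $\gamma$ vertices, and all of its components except possibly a largest one have their type in $Y$.

\begin{observation}\label{obs:count}
$D\le\tau(4\delta)^h$ and $D\le(\gamma+1)^\kappa$.
\end{observation}

\begin{proof}
The second bound is immediate. For the first, group the vectors $y\in Y$ by $z=y\wedge F$, which takes at most $\tau$ values. Suppose that the group of $z$ contains some $y\neq z$. Then $y\not\le F$, so $|z|<\tc/2$ and $|z|\le|y|\le4\delta$. Hence every member of the group has sum at most $4\delta$. Moreover, $S=\{i:z_i=c_i\}$ satisfies $\sum_{i\in S}c_i<\tc/2$, so $|S|\le h$. The members of the group agree with $z$ outside $S$ and have entries from $[4\delta]$ on $S$. There are thus at most $(4\delta)^h$ of them.
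\qed
\end{proof}

\section{Faster Algorithms via Treewidth and the Minority Number}\label{sec:tw}

This section proves our main upper bound.

\thmtw*

Cutting the graph into connected parts and counting them by type is an idea from~\cite{CFSW,BGGHW}. The saving here is that the largest part of a cluster is never counted. Instead, it pays for the size of the whole cluster and orders the parts it lacks.

Fix a nice tree decomposition of $G$ of width $w$ with polynomially many nodes. Let $G^+\supseteq G$ be the graph on $V$ in which two vertices are adjacent if they share a bag. A non-empty set $X\subseteq V$ is \emph{coherent} if $|X|\le\gamma$ and $G^+[X]$ is connected. A \emph{piece} is a coherent set $X$ with one of the following labels, which determines an integer \emph{weight} and a \emph{balance} in $\Z^Y$.
\begin{itemize}
\item \emph{Satellite.} This requires $\type(X)\in Y$. The weight is $-2e(X)$, and the balance is the unit vector indexed by $\type(X)$.
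\item \emph{Anchor with order $o\in\N^Y$.} This requires that $z=\type(X)+\sum_{y\in Y}o_y\,y$ is a multiple of $F$ with $|z|\le\gamma$. The weight is $\binom{|z|}{2}-2e(X)$, and the balance is $-o$.
\end{itemize}
A \emph{plan} is a partition of $V$ into pieces whose balances sum to zero. Its weight is the total weight of its pieces.

\begin{lemma}\label{lem:plans}
A plan of weight $\omega$ can be turned into a fair clustering of cost at most $|E|+\omega$ in polynomial time. The minimum weight of a plan is $\opt-|E|$.
\end{lemma}

\begin{proof}
As the balances sum to zero, we can distribute all satellites so that an anchor with order $o$ receives exactly $o_y$ satellites of each type $y$. An anchor and its satellites form a fair cluster of size $|z|$, which contains all edges inside these pieces. By~\eqref{eq:cost}, the cost is at most $|E|+\omega$.

Conversely, split each cluster $Z$ of a finest solution into the components of $G[Z]$. Make a largest one an anchor that orders the types of the others, and make the others satellites. By Lemma~\ref{lem:shape} this is a plan. The pieces of $Z$ have total weight $\binom{|Z|}2-2e(Z)$, so the plan has weight $\opt-|E|$.
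\qed
\end{proof}

For a plan $\Pi$ and a node $t$, let $\beta_t(\Pi)$ be the total balance of the pieces contained in the past of $t$. A plan has at most $n$ satellites and orders as many as it has, so $\beta_t(\Pi)\in\{-n,\dots,n\}^Y$. We allow restrictions on these vectors, since Section~\ref{sec:td} will need them.

\begin{lemma}\label{lem:dp}
Suppose that each node $t$ comes with a set $R_t\subseteq\{-n,\dots,n\}^Y$ of size at most $\rho$, and that some plan $\Pi$ has $\beta_t(\Pi)\in R_t$ for all $t$. Then a plan of minimum weight with this property can be found in time $(w+\tc)^{\bigoh(\kappa w)}\cdot(\rho nD)^{\bigoh(1)}$.
\end{lemma}

\begin{proof}
A \emph{partial plan} at $t$ is a partition of $V_t$ into coherent sets, in which the sets disjoint from $B_t$ are labeled as pieces. We require that, for each node $t'$ in the subtree of $t$, the total balance of the pieces in the past of $t'$ lies in $R_{t'}$. In $G^+$, each bag $B_{t'}$ is a clique that separates the past of $t'$ from $V\setminus V_{t'}$. Therefore, restricting a partial plan at $t$ to $V_{t'}$ gives a partial plan at $t'$.

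The \emph{record} of a partial plan at $t$ is the triple $(Q,x,\beta)$ where
\begin{itemize}
\item $Q$ is the partition induced on $B_t$,
\item $x(S)$, for $S\in Q$, is the type of the past vertices in the set containing $S$, and
\item $\beta\in R_t$ is the total balance of the labeled sets.
\end{itemize}
Its \emph{value} is the sum of the terms $\binom{|z|}2$ of its anchors, minus twice the number of edges that lie inside one of its sets and have an endpoint in the past. For each record we compute the minimum value, bottom-up. We discard any candidate with $\beta\notin R_t$ or with a set of more than $\gamma$ vertices. The latter can be read off from the numbers $|S|+|x(S)|$.

\paragraph{\textsf{Leaf} node.} The only record is empty, with balance and value zero.

\paragraph{\textsf{Introduce} node.} The new vertex $v$ has no $G^+$-neighbor in the past, and it is $G^+$-adjacent to the rest of the bag. So either $v$ joins any part of $Q$, or it forms a new part with $x(\{v\})=0$. Balance and value do not change.

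\paragraph{\textsf{Forget} node.} Let the forgotten vertex $v$ lie in $S\in Q$. Decrease the value by $2e(\{v\},S\setminus\{v\})$, and let $x'=x(S)+\type(\{v\})$. If $S\ne\{v\}$, replace $S$ by $S\setminus\{v\}$ with past type $x'$. If $S=\{v\}$, the set containing $v$ now lies in the past and has type $x'$. We delete $S$ and try every label for this set. If $x'\in Y$, it may be a satellite, which adds a unit vector to $\beta$. Further, for each $\beta'\in R_t$ we test whether $o=\beta-\beta'$ is a valid order for an anchor of type $x'$. If so, we create a candidate with balance $\beta'$ and add $\binom{|z|}2$ to the value.

\paragraph{\textsf{Join} node.} The pasts of the two children are disjoint and non-adjacent in $G^+$. Partial plans at $t$ thus arise by gluing partial plans of the children along a common partition of the bag. We combine $(Q,x,\beta)$ and $(Q,x',\beta')$ into $(Q,x+x',\beta+\beta')$ and add the values. No anchor or edge is counted in both children.

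\paragraph{Correctness and Running Time.}
In each case, the listed operations produce exactly the partial plans at $t$ from those at its children. Whether an operation applies, which record it produces and how it changes the value depend only on the records involved. By induction, all minima are correct. At the root, partial plans of balance zero are the plans we seek, and value equals weight. An optimal one is recovered by backtracking.

A table has at most $(w+1)^{w+1}(\gamma+1)^{\kappa(w+1)}\rho$ records, and $\gamma\le8w+\tc$. Each node takes time polynomial in this number, $n$ and $D$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tw}]
Compute a nice tree decomposition of width at most $2\tw+1$, and apply Lemma~\ref{lem:dp} with $R_t=\{-n,\dots,n\}^Y$ for all $t$. This finds a minimum-weight plan in time $(\tw+\tc)^{\bigoh(\kappa\tw)}n^{\bigoh(D)}$. Lemma~\ref{lem:plans} turns it into a solution, and Observation~\ref{obs:count} bounds $D$.
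\qed
\end{proof}

\begin{corollary}
For every fixed fairlet and every graph class of bounded degeneracy, \FCC is in \textup{FPT} w.r.t.\ treewidth.
\end{corollary}

\section{Matching Hardness for Fairlets of Size at Least 3}\label{sec:hard}

We now show that the exponent $\tw^h$ cannot be lowered for any fairlet.

\thmhard*

We reduce from \textsc{Multidimensional Subset Sum} (\MSS). Its input is a list of \emph{items} in $\N^p$ and a \emph{target} $b\in\N^p$, and it asks whether some sublist sums to $b$. Ganian, Ordyniak and Ramanujan~\cite{GOR} proved that \MSS is W[1]-hard w.r.t.\ $p$ even if all numbers are given in unary. For the bounds under ETH we use a standard encoding; see~\cite{EHKKLO} for a similar argument.

\begin{observation}\label{obs:mss}
Given $p\ge1$ and a formula with $N$ variables and clauses in total, one can compute in time $(N+p)^{\bigoh(1)}$ an equivalent binary-encoded \MSS instance of dimension $p$ with $2N$ items and all entries below $10^{\lceil N/p\rceil}$.
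\end{observation}

\begin{proof}
Reserve one decimal position for each variable and each clause. Spread the positions over $p$ coordinates, at most $\lceil N/p\rceil$ per coordinate. Each literal gives an item with digit $1$ at its variable and at the clauses containing the literal. Each clause gives two items with digit $1$ at that clause. All other digits are $0$. The target has digit $1$ at each variable and $3$ at each clause. The item digits in any position sum to at most $5$, so no carries occur. Hence the target is reachable exactly if one can choose one literal per variable so that every clause contains a chosen literal.
\qed
\end{proof}

Let $\sigma$ denote the sum of all entries of all items. We may assume that no item is zero, that $\sigma\ge1$, and that $|b|\le\sigma$.

\begin{lemma}\label{lem:red}
Fix a fairlet $F$ with $\tc\ge3$. Given an \MSS instance of dimension $p$ and a positive integer $q$ with $q^h\ge p$, one can compute in time $(\sigma+q)^{\bigoh(1)}$ an equivalent \FCC instance with fairlet $F$. Its graph has $150h\tc q\sigma$ vertices, pathwidth at most $75h\tc q$, and treedepth $\bigoh(q+\log\sigma)$.
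\end{lemma}

\begin{proof}
The construction uses large cliques that lack some vertices of minority colors and therefore act as bins. Each item becomes an even cycle of small cliques. Its two perfect matchings correspond to taking and to leaving the item.

\paragraph{Construction.}
Since $\tc\ge3$, we have $h\ge1$. Fix a set $S$ of $h$ colors with $\sum_{i\in S}c_i<\tc/2$, and let $\one\in\N^\kappa$ be its indicator vector. Put
\[
\theta=\frac1{\tc}\sum_{i\notin S}c_i,\qquad s=25hq,\qquad L=3s\tc,\qquad \ell=L-s .
\]
By integrality, $2\theta\ge1+1/\tc$. Therefore
\begin{equation}\label{eq:theta}
2\theta\Big(1-\frac{2s}{L}\Big)\ge\Big(1+\frac1{\tc}\Big)\Big(1-\frac{2}{3\tc}\Big)=1+\frac{\tc-2}{3\tc^2}>1 .
\end{equation}
Choose distinct vectors $v_1,\dots,v_p\in\N^\kappa$ with entries from $[q]$ on $S$ and zeros elsewhere. An \emph{offset} is one of the $2p+1$ distinct vectors $0,\pm v_1,\dots,\pm v_p$. We use three kinds of cliques.
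\begin{itemize}
\item A \emph{core} has type $3sF-25q\one$. It has $\ell$ vertices, of which $\theta L$ have a color outside $S$.
\item A \emph{block} with offset $o$ has type $10q\one+o$, and thus between $9hq$ and $11hq$ vertices. One of them is designated as its \emph{port}.
\item A \emph{plug} with offset $o$ has type $5q\one+o$, and thus between $4hq$ and $6hq$ vertices.
\end{itemize}
An \emph{$i$-segment} is a sequence of four blocks with offsets $0,v_i,-v_i,0$. For each item $a=(a_1,\dots,a_p)$, take $a_i$ new $i$-segments for every $i\in[p]$ and concatenate them all. Then join the ports of the resulting $4|a|$ blocks into a cycle, in this order. We call this graph the \emph{necklace} of $a$.

The graph $H$ is the disjoint union of all necklaces and $2\sigma$ plugs. For each $i\in[p]$ there are $b_i$ plugs with offset $v_i$ and $b_i$ plugs with offset $-v_i$. The remaining $2\sigma-2|b|$ plugs have offset $0$. Finally, $G$ is the disjoint union of $H$ and $2\sigma$ cores $K_1,\dots,K_{2\sigma}$.

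There are $4\sigma$ blocks and all offsets cancel, so $H$ has type $50\sigma q\one$. Thus $G$ has type $2\sigma\cdot3sF$, its fairlet is $F$, and $n=2\sigma L=150h\tc q\sigma$. A necklace has a path decomposition whose bags consist of one block, the next port and the first port. Hence $G$ has pathwidth at most $L=75h\tc q$. A cycle on at most $4\sigma$ ports has treedepth $\bigoh(1+\log\sigma)$, and deleting all ports leaves disjoint cliques of size at most $L$. This gives the bound on treedepth. The budget is
\[
B=\frac{n(L-1)}2-|E|+4\sigma .
\]
It is a positive integer, because $n$ is even and all degrees are below $L$.

\paragraph{Splitting the Cost.}
Let $Z$ be a non-empty fair set. Write $z=|Z|$, $z_j=|Z\cap K_j|$, $X=Z\cap V(H)$ and $u=|X|$. Let $\ports(X)$ be the number of ports in $X$, and define
\[
g(Z)=2\sum_j z_j(\ell-z_j)-z(L-z),\qquad \psi(Z)=\partial(X)-\ports(X).
\]
We have $\partial(Z)=\sum_jz_j(\ell-z_j)+\partial(X)$ and $2\binom z2=z(L-1)-z(L-z)$, and there are $4\sigma$ ports. So~\eqref{eq:cost} shows that every fair clustering $\mathcal P$ satisfies
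\begin{equation}\label{eq:excess}
\cost(\mathcal P)-B=\sum_{Z\in\mathcal P}\Big(\tfrac12g(Z)+\psi(Z)\Big).
\end{equation}
The vertices of $Z$ with a color outside $S$ all lie in cores. Hence
\begin{equation}\label{eq:maj}
\sum_jz_j=z-u\ge\theta z>z/2 .
\end{equation}

\noindent\emph{Claim 1. We have $g(Z)\ge z\cdot\max(0,u-s)$. If $g(Z)=0$, then $Z$ consists of one entire core and $s$ vertices of $H$.}

\smallskip
Put $t=L-z$. Since $z_j\le z-u$, we have $\ell-z_j\ge t+u-s$ for all $j$. If $t+u-s>0$, then~\eqref{eq:maj} gives
\begin{equation}\label{eq:g}
g(Z)\ge2(z-u)(t+u-s)-zt>z(u-s).
\end{equation}

First let $t\le0$. Then $g(Z)\ge-zt\ge0$. The bound $g(Z)\ge z(u-s)$ follows from this if $t+u-s\le0$, and from~\eqref{eq:g} otherwise. If $g(Z)=0$, then $z=L$ and each $z_j$ is $0$ or $\ell$. As $0<\sum_jz_j\le L<2\ell$, exactly one $z_j$ equals $\ell$, and $u=s$.

Now let $t>0$. If $u\ge s$, then~\eqref{eq:g} gives both the required bound and $g(Z)>0$. It remains to show $g(Z)>0$ when $u<s$. We distinguish two cases.
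\begin{itemize}
\item Suppose $z\le L/2$. Then $t\ge L/2$, so $\ell-z_j\ge t-s\ge(1-2s/L)t$ for all $j$. Also $\sum_jz_j\ge\theta z$.
\item Suppose $z>L/2$. A core has $\theta L$ vertices with colors outside $S$, while $Z$ has only $\theta z$ such vertices. So $\ell-z_j\ge\theta t$ for all $j$. Also $\sum_jz_j>z-s\ge(1-2s/L)z$.
\end{itemize}
In both cases $g(Z)\ge\big(2\theta(1-2s/L)-1\big)zt$, which is positive by~\eqref{eq:theta}. This proves Claim~1.

\smallskip
\noindent\emph{Claim 2. If $u\le s$, then $\psi(Z)\ge0$. In case of equality, $X$ is a union of entire plugs and blocks, and it contains either no block or exactly two blocks with adjacent ports.}

\smallskip
Three blocks have at least $27hq>s$ vertices, so $X$ contains at most two entire blocks. Suppose that $r\ge1$ further blocks meet $X$ without being contained in it. Each is a clique on at least $9$ vertices and contributes at least $8$ edges to $\partial(X)$. Then $\psi(Z)\ge8r-(r+2)>0$.

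Otherwise, $\ports(X)\in\{0,1,2\}$ is the number of entire blocks in $X$. All cycles of ports have length at least $4$. So the number of cycle edges leaving $X$ is $2$ for one port, $2$ for two adjacent ports, and $4$ for two non-adjacent ports. A plug that meets $X$ without being contained in it adds at least one more edge. This proves Claim~2.

\paragraph{Equivalence.}
Let $\mathcal P$ be a fair clustering of cost at most $B$. For a cluster with $u>s$, Claim~1 and~\eqref{eq:maj} give $\frac12g(Z)+\psi(Z)\ge z/2-u>0$. For a cluster with $u\le s$, both $g(Z)$ and $\psi(Z)$ are non-negative. By~\eqref{eq:excess}, every cluster therefore has $u\le s$ and $g(Z)=\psi(Z)=0$.

By Claim~1 there are $2\sigma$ clusters, one for each core. There are $4\sigma$ blocks, so by Claim~2 every cluster contains exactly two, and their ports are adjacent. These pairs form a perfect matching of each cycle. A cycle has two perfect matchings:
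\begin{itemize}
\item The \emph{active} matching pairs the first two and the last two blocks of every segment. An $i$-segment then yields one pair with offset sum $v_i$ and one with offset sum $-v_i$.
\item The \emph{idle} matching pairs the two middle blocks of every segment, and its last block with the first block of the cyclically next segment. All offset sums are then $0$.
\end{itemize}
Each cluster has size $L$ and hence type $3sF$. If its pair of blocks has offset sum $o$, then its plugs have total type $5q\one-o$, and so between $4hq$ and $6hq$ vertices. The cluster thus contains exactly one plug, whose offset is $-o$. Exactly $b_i$ plugs have offset $-v_i$. It follows that the necklaces with an active matching contain exactly $b_i$ many $i$-segments, for every $i$. Their items sum to $b$.

Conversely, suppose that some items sum to $b$. Use the active matching in their necklaces and the idle matching in all others. For every offset $o$, there are then as many pairs with offset sum $o$ as plugs with offset $-o$. Combine each pair with one such plug and one core. Every resulting cluster has type $3sF$ and satisfies $g(Z)=\psi(Z)=0$. By~\eqref{eq:excess}, the cost is $B$.
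\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Lemma~\ref{lem:red} with $q=p$ is a parameterized reduction from unary \MSS. This gives W[1]-hardness.

For the second part, let $\varepsilon=\varepsilon_0/(8(150h\tc)^h)$. Suppose that the excluded algorithm exists for some constant $w\ge75h\tc$. Set $q=\lfloor w/(75h\tc)\rfloor$ and $p=q^h$, so that $w^h/p\le(150h\tc)^h$. Given a formula, apply Observation~\ref{obs:mss} and then Lemma~\ref{lem:red}. The resulting graph has pathwidth at most $w$ and $n=\bigoh(N\cdot10^{N/p})$ vertices. The algorithm solves the instance in time
\[
N^{\bigoh(1)}\cdot10^{\varepsilon w^hN/p}\le N^{\bigoh(1)}\cdot2^{\varepsilon_0N/2}.
\]
The reduction takes time $N^{\bigoh(1)}2^{CN/p}$ for a constant $C$ independent of $w$. Since $h\ge1$, we have $C/p\le\varepsilon_0/2$ for all large $w$. For such $w$ this contradicts ETH.
\qed
\end{proof}

\section{Elementary Running Time via Treedepth and Fairlet Size}\label{sec:td}

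The hard instances above rely on long cycles, along which a single choice affects arbitrarily many pieces. Bounded treedepth excludes this, which leads to our next result.

\thmtd*

We show that a suboptimal plan can be improved without moving any of the vectors $\beta_t$ far. The argument adapts a technique from integer programming, due to Eisenbrand and Weismantel~\cite{EW} and to Eisenbrand, Hunkenschr\"oder and Klein~\cite{EHK}. It rests on the \emph{Steinitz lemma} in the form of~\cite{GS}: finitely many vectors in $\mathbb R^D$ that have norm at most $\Lambda$ and sum to zero can be ordered so that all partial sums have norm at most $D\Lambda$. This holds for every norm, and we use the maximum norm.

Take a rooted forest of height $\td$ whose closure contains $G$. Traverse it depth-first, introducing each vertex on entry and forgetting it on exit. This gives a nice tree decomposition of width less than $\td$ for which $G^+$ is the closure of the forest. In this section, plans refer to this decomposition. Put
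\[
\Lambda=(2\gamma)^{\td+1},\qquad K=\Lambda\,(2D\Lambda+1)^D .
\]

\begin{lemma}\label{lem:exchange}
If a plan $\Pi$ does not have minimum weight, then there is a plan $\Pi'$ of smaller weight such that $\|\beta_t(\Pi')-\beta_t(\Pi)\|_\infty\le K$ for all nodes $t$.
\end{lemma}

\begin{proof}
Let $\Pi^*$ be a plan of minimum weight. Let $J$ be the spanning subgraph of $G^+$ formed by the edges that lie inside a piece of $\Pi$ or inside a piece of $\Pi^*$. It has maximum degree less than $2\gamma$ and treedepth at most $\td$.

A connected graph with maximum degree at most $\Delta$ and treedepth at most $d$ has at most $(\Delta+1)^d$ vertices. This follows by induction, since deleting a suitable vertex leaves at most $\Delta$ components of treedepth at most $d-1$. So each component $U$ of $J$ has at most $(2\gamma)^{\td}$ vertices.

All pieces of both plans are connected in $J$. Hence $U$ is a union of pieces of $\Pi$, and also a union of pieces of $\Pi^*$. To \emph{switch} $U$ is to replace the former by the latter. Let $\omega_U$ and $b_U$ be the resulting changes in total weight and in total balance. The balance of a piece has norm at most $\gamma$, and a switch involves at most $2(2\gamma)^{\td}$ pieces. Thus $\|b_U\|_\infty\le\Lambda$, and the switch also changes each $\beta_t$ by at most $\Lambda$ in norm.

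Over all components, $\sum b_U=0$ and $\sum\omega_U<0$. Let $\mathcal U$ be an inclusion-minimal family of components with these two properties. No non-empty proper subfamily has $\sum b_U=0$, since then this subfamily or its complement in $\mathcal U$ would contradict minimality. Order $\mathcal U$ by the Steinitz lemma. The $|\mathcal U|$ non-empty partial sums of the $b_U$ are distinct integer vectors of norm at most $D\Lambda$. So $|\mathcal U|\le(2D\Lambda+1)^D$, and switching all of $\mathcal U$ gives the required plan $\Pi'$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:td}]
Partition $V$ into $F$-sets. In each of them, make one vertex an anchor that orders the others as single-vertex satellites. This is a plan $\Pi$ of weight at most $n^2$. Apply Lemma~\ref{lem:dp} with
\[
R_t=\big\{\beta\in\{-n,\dots,n\}^Y:\|\beta-\beta_t(\Pi)\|_\infty\le K\big\}.
\]
If the returned plan has smaller weight, it replaces $\Pi$ and we repeat. Weights are integers and at least $-|E|$, so there are $\bigoh(n^2)$ rounds. The last plan has minimum weight by Lemma~\ref{lem:exchange}, and it yields a solution by Lemma~\ref{lem:plans}.

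In each round we can take $\rho=(2K+1)^D$. Since $D\le(\gamma+1)^\kappa$,
\[
\log\rho=\bigoh\big(D^2\log(D\Lambda)\big)=\bigoh\big(D^2(\kappa+\td)\log\gamma\big).
\]
As $\gamma\le8\td+\tc$, this is $(\td+\tc)^{\bigoh(\kappa)}$. For a fixed fairlet, Observation~\ref{obs:count} gives $D=\bigoh(\td^h)$ and hence $\log\rho=\bigoh(\td^{2h+1}\log\td)$. The other factors in Lemma~\ref{lem:dp} fit within both claimed bounds. So does the time to compute the forest, except in the bound for a fixed fairlet with $h=0$. That case follows directly from Theorem~\ref{thm:tw}.

For the lower bound, apply Observation~\ref{obs:mss} and Lemma~\ref{lem:red} with $q=\lceil N^{1/(h+1)}\rceil$ and $p=q^h$. Then $\lceil N/p\rceil\le q$, so $\sigma=2^{\bigoh(q)}$. We obtain, in time $2^{\bigoh(q)}$, an equivalent instance with $2^{\bigoh(q)}$ vertices and treedepth $\bigoh(q)$. We have $q^{h+1}=\bigoh(N)$, and $q=o(N)$ because $h\ge1$. The excluded running time would thus decide the formula in time $2^{o(N)}$.
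\qed
\end{proof}

\section{Single-Exponential Time via Vertex Cover Number}

Our last result uses only the first part of Lemma~\ref{lem:shape}.

\thmvc*

If $M$ is a vertex cover, then $e(Z)\le|Z\cap M|\cdot|Z|$ for every $Z\subseteq V$. Lemma~\ref{lem:shape}(i) therefore gives:

\begin{observation}\label{obs:vc}
Let $M$ be a vertex cover of $G$. Every cluster $Z$ of a finest solution satisfies $|Z|=\tc$ or $|Z|<\tc+4|Z\cap M|$.
\end{observation}

The algorithm combines this with color coding~\cite{AYZ} and a matching step like that of~\cite{BGGHW}. For the lower bounds, we group the variables of a formula and guess how often each partial assignment is used. This device comes from Cygan et al.~\cite{embed}.

\begin{proof}[of Theorem~\ref{thm:vc}]
Let $\varphi(Z)=\frac12|Z|(|Z|-\tc)-2e(Z)$. By~\eqref{eq:cost}, a clustering $\mathcal P$ costs $|E|+\frac12n(\tc-1)+\sum_{Z\in\mathcal P}\varphi(Z)$. A \emph{packing} is a family of disjoint non-empty fair sets, and its \emph{value} is the sum of their $\varphi$-values. The vertices that a packing leaves uncovered form a fair set, and $F$-sets have $\varphi\le0$. So every packing extends to a fair clustering of no larger value, and it suffices to find a packing of minimum value.

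\paragraph{The Algorithm.}
Compute a vertex cover $M$ of size $k$. By Observation~\ref{obs:vc}, the clusters of a finest solution that avoid $M$ are edgeless $F$-sets, so they have $\varphi=0$. The other clusters thus form a packing of minimum value, and they cover at most $r=\min(n,(\tc+4)k)$ vertices. Naor, Schulman and Srinivasan~\cite{NSS} construct, in time $2^{\bigoh(r)}n^{\bigoh(1)}$, a family of labelings $\lambda\colon V\to[r]$ such that every set of at most $r$ vertices is labeled injectively by one of them. We try each $\lambda$.

For each non-empty $I\subseteq[r]$ whose size is a multiple $d\tc$ of $\tc$, we minimize $\varphi(Z)$ over the fair sets $Z$ that $\lambda$ maps bijectively onto $I$. To do so, try all candidates $M'\subseteq M$ for $Z\cap M$ that have distinct labels from $I$ and satisfy $\type(M')\le dF$. Match the labels in $I\setminus\lambda(M')$ to color slots, with multiplicities given by $dF-\type(M')$. The weight of a label and a slot is the largest number of neighbors in $M'$ of a vertex outside $M$ with that label and color. The pair is forbidden if there is no such vertex. Since $V\setminus M$ is independent, a maximum-weight perfect matching maximizes $e(Z)$ for this $M'$, and so minimizes $\varphi(Z)$.

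Dynamic programming over the subsets of $[r]$ now selects pairwise disjoint sets $I$ of minimum total value in time $3^rn^{\bigoh(1)}$. The outcome is a packing for every $\lambda$, and it has minimum value for some $\lambda$. The total time is $2^{\bigoh(\tc k)}n^{\bigoh(1)}$.

\paragraph{The Reduction.}
Let $\tc\ge16$ and $b=\lfloor(\tc-2)/3\rfloor\ge\tc/4$. Consider a formula with $m$ clauses. Each variable shares a clause with at most six others. We can thus split the variables greedily into seven \emph{classes} so that no clause contains two variables of one class. Pad the classes with unused variables and cut each into ordered \emph{groups} of $b$ variables. The number $g$ of groups satisfies $N/(4b)\le g\le N/b+7$. Each group meets at most $3b\le\tc-2$ clauses.

An assignment gives each group a string in $\{0,1\}^b$. For each class, guess the multiset of strings given to its groups. There are at most $2^{g+7\cdot2^b}$ guesses, and for each we build the following graph.
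\begin{itemize}
\item Each group is a red vertex, and each occurrence of a string in a guessed multiset is a blue vertex. A red and a blue vertex are adjacent if they belong to the same class.
\item Each clause is a green vertex. Consider each of its literals, say on the $j$-th variable of a group $\Gamma$. Join the clause to $\Gamma$, and to all blue vertices in the class of $\Gamma$ whose $j$-th bit makes the literal true.
\item Isolated green vertices are added until there are $(\tc-2)g$ green vertices.
\end{itemize}
The fairlet is $(1,1,\tc-2)$. The red and blue vertices form a vertex cover and have a perfect matching, so $g\le k\le2g$. The budget is $|E|+g\binom{\tc}2-2(g+2m)$.

By Observation~\ref{obs:vc}, a cluster of size $d\tc$ with $d\ge2$ in a finest solution would satisfy $(d-1)\tc<8d$. This is impossible for $\tc\ge16$. By~\eqref{eq:cost}, the budget can therefore be met exactly if some partition into $F$-sets has at least $g+2m$ edges inside clusters. Each $F$-set has one red and one blue vertex. So this happens exactly if the two are of the same class in every cluster, and every clause is adjacent to both of them in its cluster.

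Given such a partition, assign to each group the string of its blue partner. A clause has at most one variable in the class of its cluster, so both of its edges in the cluster stem from the same literal, and this literal is true. Conversely, take a satisfying assignment and the guess it induces. Pair each group with an occurrence of its string, and put each clause with a group that satisfies it. No cluster receives more than $\tc-2$ clauses, so the isolated vertices complete a partition as required. Hence the formula is satisfiable if and only if some guess gives a YES-instance.

\paragraph{The Lower Bounds.}
For (a), let $\varepsilon=\varepsilon_0/24$ and let $\tc$ be a constant with $b\ge3/\varepsilon_0$. Then $\tc k\le8N+14\tc$. The excluded algorithm would handle all guesses in time $2^{N/b+8\varepsilon N}N^{\bigoh(1)}\le2^{2\varepsilon_0N/3}N^{\bigoh(1)}$, contradicting ETH.

For (b), take $\tc=3\lfloor\frac12\log_2N\rfloor+2$ for large $N$. Then $k=\Theta(N/\log N)$ and $\tc=\bigoh(\log k)$, and there are $2^{o(N)}$ guesses. The excluded algorithm would decide the formula in time $2^{o(N)}$.
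\qed
\end{proof}

\section{Concluding Remarks}

For a fixed fairlet, the difficulty of \FCC on graphs of small treewidth is determined by how many colors can form a minority together. Under ETH, Theorems~\ref{thm:tw} and~\ref{thm:hard} fix the exponent up to a factor depending on the fairlet, which we have not tried to optimize. Our bounds for treedepth do not meet: for $\tc\ge3$, Theorem~\ref{thm:td} leaves a gap between $\td^{h+1}$ and $\td^{2h+1}\log\td$ in the exponent. Can it be closed, for instance for the fairlet $(1,2)$?

\end{document}
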